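# The Cost of Fixed Complexity in Polyhedral Estimation of $\mathcal L_1$ and $\mathcal L_\infty$ Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much conservatism is forced on a polyhedral gain bound by the number $m$ of vertices of the storage function. For every stable observable linear system, the best bound on the $\mathcal L_1$ gain exceeds the gain by at most $(\kappa+o(1))/m$. The constant $\kappa$ is an explicit function of the zero crossings of the impulse response, and the state dimension does not enter. It is exact when the sign patterns of the impulse response do not repeat, which holds for almost every system of order at least three. Planar single-input single-output oscillators obey the same law with a smaller constant, which we also compute. For polytopic relaxations of nonlinear systems, we show that the excess over the gain of the relaxation has exact order $1/m$ in every dimension, provided the worst case is a regular bang-bang trajectory with finitely many switches. The results carry over to $\mathcal L_\infty$ gains through system adjoints.

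## 1. Introduction

A storage function proves a bound on the gain of a system through inequalities that can be checked pointwise. For the $\mathcal L_1$ and $\mathcal L_\infty$ gains, polyhedral functions are a natural choice because these inequalities become linear programs. Kousoulidis and Forni [1], building on [2], use this to bound incremental gains with a polyhedron whose number of vertices $m$ is set by the user. In their examples, four half-spaces reproduce one gain to four figures, while another bound is still falling at ten.

This leads to the question we study. *If the $m$ vertices are placed optimally, how far is the bound from the gain, and which feature of the system decides this?*

Polyhedral functions are known to be asymptotically lossless [3, 4]. Euler discretization gives convergent bounds [4, 5, 6], but it does not say what the best polyhedron of a given size can achieve. Approximation theory suggests that the answer depends strongly on the state dimension $n$, since a grid of directions with spacing $\varepsilon$ has about $\varepsilon^{1-n}$ points [7].

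The main contribution of this paper is the asymptotic law

$$\gamma_m=\gamma+\frac{\kappa+o(1)}{m}$$

for the best bound $\gamma_m$ on the gain $\gamma$ of a stable observable linear system whose sign patterns do not repeat. For a scalar impulse response $h$, the constant is

$$\kappa=2\Bigg(\int_0^\infty\Big(\sum_{s>t,\ h(s)=0}|h'(s)|\Big)^{1/2}dt\Bigg)^2 .$$

The lower bound covers every polyhedron allowed in [1], and the upper bound comes from an explicit symmetric one. We also find the constant for planar oscillators, and we prove that the order $1/m$ persists for polytopic inclusions with a regular bang-bang worst case.

Section 2 introduces the gains. Section 3 states and proves the results, Section 4 relates them to earlier work, and Section 5 gives examples.

**Notation:** $V_j$ is the $j$th column of $V$, $C^p$ is the $p$th row of $C$, and $[m]=\{1,\dots,m\}$. Vector inequalities and $\operatorname{sgn}$ are entrywise. We write $|\cdot|$ for the Euclidean norm, its induced norm, and Lebesgue measure. For convex $\phi$, $\partial\phi(y)$ is the subdifferential and $\phi'(y;v)$ the directional derivative. The positive constants $K$ and $c$ may change from line to line.

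## 2. Gains and Worst-Case Trajectories

### 2.1 Gains for Polytopic Inclusions

The conditions of [1] apply to systems $\dot x=f(x)+Bw$, $z=Cx$, whose Jacobian lies in the convex hull of $\mathcal A=\{A_1,\dots,A_k\}$. They depend only on $(\mathcal A,B,C)$. The proper benchmark is therefore the gain of the inclusion

$$\dot x=A(t)x+Bw,\qquad z=Cx,\qquad A(t)=\sum_i u_i(t)A_i,$$

where $u$ is measurable with values in the unit simplex. Linear systems correspond to $k=1$.

Let $\Phi$ be the transition matrix. Throughout, we assume that $B\ne0$, that $|\Phi(t,s)|\le Ke^{-\alpha(t-s)}$ for all $A(\cdot)$ and $t\ge s$ with some $\alpha>0$, and that

$$\psi(y)=\sup_{A(\cdot)}\int_0^\infty|C\Phi(t,0)y|_1\,dt$$

is positive for $y\neq0$. For $k=1$ the last two assumptions are stability and observability. The function $\psi$ is a norm, and the $\mathcal L_1$ gain of the inclusion is $\gamma=\max_q\psi(B_q)$. We let $\mathcal Q$ be the set of *worst inputs*, namely those $q$ with $\psi(B_q)=\gamma$.

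The signals $A(\cdot)$ form a weak-$*$ compact set. On bounded time intervals, $\Phi$ depends continuously on them in the uniform norm. Hence the supremum is attained, and $\psi$ is the support function of the compact set

$$\mathcal R=\Big\{\int_0^\infty\Phi(s,0)^TC^Tw(s)\,ds\ :\ |w(s)|_\infty\le1,\ A(\cdot)\text{ admissible}\Big\}.$$

An *extremal* is an unforced trajectory $x$ that starts at $b=\pm B_q$, $q\in\mathcal Q$, and attains $\psi(b)$. With $\sigma=\operatorname{sgn}Cx$, its costate is

$$\lambda(t)=\int_t^\infty\Phi(s,t)^TC^T\sigma(s)\,ds .$$

It satisfies $-\dot\lambda=A(t)^T\lambda+C^T\sigma$ and $\lambda(0)^Tb=\gamma$.

An *arc* is a compact interval $I\subset(0,\infty)$ of positive length on a neighborhood of which $A(\cdot)$ and $\sigma$ are constant. On an arc, $\dot x$ and $\dot\lambda$ solve mutually adjoint homogeneous equations. The quantity

$$S_I=\tfrac12\dot\lambda^T\dot x=-\tfrac12\ddot\lambda^Tx=-\tfrac12\big(\lambda^TA^2x+\sigma^TCAx\big)\tag{1}$$

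is therefore constant on $I$.

### 2.2 Zero Crossings of Linear Systems

For $k=1$, let $h_q(t)=Ce^{At}B_q$, with entries $h_{pq}$. Omitting entries that vanish identically, define

$$S_q(t)=\sum_p\ \sum_{s>t,\ h_{pq}(s)=0}|h_{pq}'(s)|,\qquad L_q=\int_0^\infty\sqrt{S_q(t)}\,dt .$$

Put $\sigma=\operatorname{sgn}h_q$. Integrating $\sigma^Th_q''$ between consecutive zeros gives, away from the zeros,

$$2S_q(t)=-\sigma(t)^Th_q'(t)-\int_t^\infty\sigma^Th_q''\,ds.\tag{2}$$

Thus $S_q$ agrees with (1) on every arc. Moreover, $S_q(t)\le\int_t^\infty|h_q''|_1\,ds$, so $L_q$ is finite.

We say that *sign patterns do not repeat* if the following holds for every output $p$, all $q,q'\in\mathcal Q$, and all $t,t'\ge0$. Whenever

$$\operatorname{sgn}h_{pq}(t+\cdot)=\pm\operatorname{sgn}h_{pq'}(t'+\cdot)\quad\text{a.e. on }(0,\infty),$$

either $(q,t)=(q',t')$ or both sides are a.e. constant.

**Remark 1.** With a single worst input $q$, this says that no entry of $h_q$ has an eventually periodic, nonconstant sign. It holds if there are finitely many sign changes.

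It also holds for almost every stable $(A,B,C)$ with $n\ge3$. Almost every triple has a single worst input, simple eigenvalues and nonzero residues. Its real parts are distinct apart from conjugate pairs, and different pairs have incommensurate frequencies. Suppose an entry vanished at all times $t_0+lT$, $l\ge0$. A Vandermonde argument would force each number $e^{sT}$, for $s$ an eigenvalue, to coincide with another. All eigenvalues would then be nonreal with frequencies in $(\pi/T)\mathbb Z$, which is impossible for $n\ge3$.

## 3. Polyhedral Approximation with $m$ Vertices

### 3.1 Polyhedral Preliminaries

After rescaling $V$, the constraints of [1, Theorem 1] read

$$\begin{gathered}P\ge0,\qquad[B,-B]=VP,\qquad\mathbf 1^TP=\eta\mathbf 1^T,\\ \operatorname{off-diag}(M_i)\ge0,\qquad A_iV=VM_i,\qquad\mathbf 1^TM_i=-\hat z_V\quad(i\in[k]),\end{gathered}\tag{3}$$

where $V\in\mathbb R^{n\times m}$ and $\hat z_V=[|CV_1|_1,\dots,|CV_m|_1]$. We write $\gamma_m$ for the infimum of $\eta$ over all solutions of (3).

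We call a polyhedral norm $\phi$ a *storage norm* if every vertex $v$ of its unit ball satisfies

$$\ell^TA_iv+|Cv|_1\le0\qquad\text{for all }\ell\in\partial\phi(v),\ i\in[k].\tag{4}$$

The next two propositions are versions of standard facts [1, 3, 4].

**Proposition 1 (Storage norms).**

(a) A storage norm $\phi$ with at most $m$ vertices gives $\gamma_m\le\max_q\phi(B_q)$.

(b) For every $\delta>0$ there is a storage norm $\psi_0$ with $\psi\le\psi_0\le(1+\delta)\psi$.

*Proof.* (a) Let $V$ list the vertices, with repetitions if needed. By linear programming duality,

$$\phi'(V_j;A_iV_j)=\min\{\mathbf 1^Tp+a:\ A_iV_j=Vp+aV_j,\ p\ge0,\ a\in\mathbb R\}.$$

Use $p+ae_j$ as the $j$th column of $M_i$. By (4), its sum is at most $-|CV_j|_1$. Adding equal amounts to the entries of two opposite vertices gives equality. The columns of $P$ come in the same way from $\phi(y)=\min\{\mathbf 1^Tp:y=Vp,\ p\ge0\}$.

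(b) Let $\chi(y)=\psi(y)+\delta'\sup_{A(\cdot),t\ge0}e^{\alpha t}|\Phi(t,0)y|$, with $\delta'>0$ small. For suitable fixed small $c,\tau>0$, Taylor expansion of $e^{\tau A_i}$ gives

$$\chi(y+\tau A_iy)+\tau|Cy|_1\le(1-c\tau)\chi(y).$$

Any polyhedral norm with $\chi\le\psi_0\le(1+c\tau)\chi$ then satisfies $\psi_0(y+\tau A_iy)+\tau|Cy|_1\le\psi_0(y)$. This implies (4). $\square$

Our constructions *refine* a storage norm $\psi_0$ by finitely many pairs $(y,W)$ with $W>0$. The refined norm $\phi$ has as its unit ball the convex hull of the old ball and the points $\pm y/W$.

An old vertex that survives still satisfies (4), because its subdifferential can only shrink. It is therefore enough to check (4) at the *active* pairs, those for which $y/W$ is a vertex. A pair with $\psi_0(y)<W$ is inactive. If $(y,W)$ is active and $\ell\in\partial\phi(y)$, then

$$\ell^Ty=W,\qquad\ell^Ty'\le W'\quad\text{for every pair }(y',W').\tag{5}$$

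For the same reason, the convex hull of the unit balls of several storage norms defines a storage norm. We may thus treat the inputs separately and add the vertex counts.

**Proposition 2 (Invariance).** Take a solution of (3) and $R\ge1$, and let $\mathcal K_R=\{\ell:V^T\ell\le R\mathbf 1\}$. This set is invariant backward in time under

$$-\dot\ell=A(t)^T\ell+C^Tw,\qquad|w|_\infty\le1.$$

Moreover, $\mathcal R\subset\mathcal K_1$, $\psi(V_j)\le1$ for all $j$, and $|\ell^TB_q|\le R\eta$ on $\mathcal K_R$.

*Proof.* Put $d=R\mathbf 1-V^T\ell$ and $M=\sum_iu_iM_i$. Then

$$-\dot d=M^Td+\big(R\hat z_V^T-V^TC^Tw\big).$$

The forcing term and the off-diagonal entries of $M$ are nonnegative, so $d\ge0$ is preserved backward in time. Starting from $\ell(T)=0$ and letting $T\to\infty$ gives $\mathcal R\subset\mathcal K_1$, and hence $\psi(V_j)\le1$. The last claim follows from the first line of (3). $\square$

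In particular, $\gamma_m\ge\gamma$, and the columns $V_j$ are bounded independently of the solution.

### 3.2 Convergence Rates

**Theorem 1 (Linear systems).** Let $k=1$ and $\kappa=2\sum_{q\in\mathcal Q}L_q^2$. Then

$$\limsup_{m\to\infty}m(\gamma_m-\gamma)\le\kappa .$$

If $\kappa>0$, the lower limit is positive. If sign patterns do not repeat, then

$$\lim_{m\to\infty}m(\gamma_m-\gamma)=\kappa .$$

**Theorem 2 (Planar oscillators).** Let $k=1$ and $n=2$, with one input, one output, and eigenvalues $-\beta\pm i\omega$, $\omega>0$. Put $T=\pi/\omega$ and $\bar S(t)=\sum_{l\ge0}S_1(t+lT)$. Then

$$\lim_{m\to\infty}m(\gamma_m-\gamma)=2\Big(\int_0^T\sqrt{\bar S(t)}\,dt\Big)^2 .$$

To state the result for inclusions, consider an extremal with switching times $0=s_0<s_1<\dots<s_N$, where $N\ge1$ and $s_{N+1}=\infty$. It uses the mode $\bar A_j\in\mathcal A$ on $(s_j,s_{j+1})$, and consecutive modes are distinct.

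For $\theta=(\theta_1,\dots,\theta_j)$ with $0\le j\le N$, let $x_\theta$ be the trajectory that makes only the first $j$ switches, at times $s_l+\theta_l$. Put

$$J_\theta(t)=\int_0^t|Cx_\theta|_1\,ds,\qquad H(y,A)=\psi'(y;Ay)+|Cy|_1 .$$

We call the extremal *regular* if the following conditions hold.

- **(R1) Uniqueness.** Its signal $A(\cdot)$ is the only maximizer in $\psi(b)$. No entry of $Cx$ vanishes on an interval or at $s_1,\dots,s_N$.
- **(R2) Strict switching.** On $[s_j,s_{j+1}]$ we have $\lambda^T(A_i-\bar A_j)x<0$ for all $A_i\ne\bar A_j$, except for $\bar A_{j-1}$ at $s_j$ and $\bar A_{j+1}$ at $s_{j+1}$. For $j\ge1$, the function $\lambda^T(\bar A_{j-1}-\bar A_j)x$ has negative derivative at $s_j$.
- **(R3) Second-order condition.** $J_\theta(\infty)\le\gamma-c|\theta|^2$ for small $\theta\in\mathbb R^N$.
- **(R4) Final arc.** $|e^{\bar A_Nt}|\le K|x(s_N+t)|$ for $t\ge0$. Also, $H(y,A_i)<0$ for every $A_i\neq\bar A_N$ and every limit point $y$ of $x(t)/|x(t)|$ as $t\to\infty$.

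Conditions (R2) and (R3) are of the kind used in the second-order theory of bang-bang control [8]. Condition (R4) keeps the strict inequalities uniform as $t\to\infty$.

**Theorem 3 (Polytopic inclusions).**

(a) If some extremal has an arc with $S_I>0$, then $\liminf_m m(\gamma_m-\gamma)>0$.

(b) If every worst input has a regular extremal, then $c/m\le\gamma_m-\gamma\le K/m$ for all large $m$.

The intuition is as follows. Each vertex is a half-space constraint on the costate, and its slack is approximately a parabola near a point of contact. Invariance forces the lower envelope of these parabolas to be monotone. A vertex that serves for a time $\Delta$ must then lower the envelope by about $\Delta^2$, which adds $S_I\Delta^2$ to the bound. The best density of vertices along the extremal is thus proportional to $\sqrt S$.

**Remark 2.** The $\mathcal L_\infty$ conditions of [1] are (3) for the adjoint $(\mathcal A^T,C^T,B^T)$. Applied to the adjoint, the theorems describe the best $\mathcal L_\infty$ bound with $m$ half-spaces.

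**Remark 3.** The lower bounds allow asymmetric polyhedra, and the upper bounds use symmetric ones. Wherever the constant is exact, the symmetry constraint proposed in the conclusions of [1] therefore costs nothing to first order. The constant $\kappa$ depends only on the impulse response, but the $o(1)$ terms and the constants in Theorem 3 may depend on the dimension.

### 3.3 Proofs

All the lower bounds rest on one estimate.

**Proposition 3 (Contacts).** Consider solutions of (3) with $\eta=\gamma+(\mu+o(1))/m$ along a sequence $m\to\infty$. Fix $\varepsilon>0$, an extremal, and disjoint arcs $I_1,\dots,I_N$ with $S_l:=S_{I_l}>0$. For large $m$, each arc carries a set of $\nu_l\ge1$ *contacts* $(j,t)\in[m]\times I_l$ with the following properties.

1. $\sum_lS_l|I_l|^2\,m/\nu_l\le\mu+\varepsilon+o(1)$.
2. At each contact, $\lambda(t)^TV_j=1+O(1/m)$ and $-\ddot\lambda(t)^TV_j\ge c$.
3. Two contacts of one column on one arc are at least $c$ apart in time.

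Here $c>0$ depends only on the system, the extremal, the arcs and the ratio $\mu/\varepsilon$.

*Proof.* Order the arcs by time, and set

$$\vartheta=\frac{\varepsilon}{N\gamma},\qquad\Lambda=\frac{2(\mu+\varepsilon)}{\min_lS_l},\qquad R_l=1+\frac{(N-l+1)\vartheta}{m}.$$

On each arc, $\xi=-\ddot\lambda/2$ solves the homogeneous adjoint equation, and $\xi^Tx=S_l$ by (1).

*A perturbed costate.* We construct $\ell=\lambda+\zeta$ backward in time, starting with $\zeta=0$ after the last arc. The term $\zeta$ solves the homogeneous adjoint equation, apart from one jump at the left end of each arc.

Suppose that $\ell\in\mathcal K_{R_{l+1}}$ at the right end of $I_l$. By Proposition 2, this remains true throughout $I_l$. For $t\in I_l$, define

$$F(t)=\max\{F\in[0,\Lambda/m]:\ \ell(t)+F\xi(t)\in\mathcal K_{R_l}\}.$$

For fixed $F$, the curve $\ell+F\xi$ solves the same forced equation as $\lambda$. Backward invariance therefore makes $F(t)$ nonincreasing in $t$. Let $F_l$ be its value at the left end of $I_l$, and add $F_l\xi$ to $\zeta$ there. The new $\ell$ lies in $\mathcal K_{R_l}$, so the construction continues.

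The product $\zeta^Tx$ is constant between jumps. At time zero, Proposition 2 gives

$$\gamma+\sum_lF_lS_l=\ell(0)^Tb\le R_1\eta=\gamma+\frac{\mu+\varepsilon+o(1)}m.\tag{6}$$

In particular, $F(t)<\Lambda/m$ on every arc for large $m$.

*The envelope.* Fix $I=I_l$, and put $d_j=R_l-\ell^TV_j$ and $g_j=\xi^TV_j$. These functions have uniformly bounded first and second derivatives. Since $\zeta=O(1/m)$,

$$d_j\ge\vartheta/m,\qquad d_j''=2g_j+O(1/m),\qquad F=\min_{j:\,g_j>0}d_j/g_j .$$

Obtain $I'$ by removing a length $m^{-1/2}$ from each end of $I$. For each $j$, consider the connected components $U$ of

$$\{t\in I':\ d_j(t)<(\Lambda/m)g_j(t)\},$$

and choose one contact $(j,t)$ in each. On $U$ we have $g_j>\vartheta/\Lambda$ and $d_j=O(1/m)$, which proves property 2.

Within a distance $c$ of any point of $U$ we have $g_j>\vartheta/(2\Lambda)$. There the function $d_j-(\Lambda/m)g_j$ is convex for large $m$. This proves property 3. The claim about $c$ follows because $\vartheta/\Lambda$ depends on $\mu$ and $\varepsilon$ only through their ratio.

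Since $d_j\ge0$ on $I$, Taylor expansion with steps $\pm m^{-1/2}$ gives $d_j'=O(m^{-1/2})$ on $U$. Consequently, uniformly on all components,

$$(d_j/g_j)''=2+O(m^{-1/2}).\tag{7}$$

Partition $I'$ into measurable sets $E_U\subset U$ according to which $j$ attains the minimum defining $F$, breaking ties by index. At almost every $t\in E_U$, the monotone function $F$ is differentiable and $F-d_j/g_j$ has a local maximum. At these points, $(d_j/g_j)'=F'\le0$.

Let $t^*$ be the supremum of these points. By (7), they satisfy $-F'(t)\ge(2-o(1))(t^*-t)$. Hence

$$\int_{E_U}-F'\,dt\ge(1-o(1))|E_U|^2 .$$

Summing over the components and using Cauchy–Schwarz gives $F_l\ge(1-o(1))|I_l|^2/\nu_l$. Together with (6), this proves property 1. $\square$

*Proof of Theorem 3(a).* If the lower limit were zero, Proposition 3 would apply to the given arc with $\mu=0$ and any $\varepsilon>0$. The constant $c$ would not depend on $\varepsilon$. Property 3 gives $\nu_1\le(1+|I|/c)m$. Property 1 then gives $S_I|I|^2\le\varepsilon(1+|I|/c)$ for every $\varepsilon>0$, a contradiction. $\square$

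The upper bounds for linear systems use Euler's method with variable steps.

**Proposition 4 (Euler points).** Let $k=1$, $q\in\mathcal Q$, and $T_\delta=(2/\alpha)\log(1/\delta)$. For small $\delta$, take a partition $0=t_0<\dots<t_N\in[T_\delta,T_\delta+1]$. Write $\tau_\delta(t)=\tau_l=t_{l+1}-t_l$ on $[t_l,t_{l+1})$, and suppose that

$$\tau_\delta(t)\le K\delta e^{\alpha t/8},\qquad\tau_\delta(t)/\delta\to r(t)\quad\text{a.e.}$$

Put $y_0=B_q$ and $y_{l+1}=(I+\tau_lA)y_l$. Any fixed storage norm $\psi_0$ can be refined by pairs $(y_l,W_l)$ to a storage norm $\phi$ with

$$\phi(B_q)\le\gamma+\delta\int_0^\infty rS_q\,dt+o(\delta).$$

*Proof.* Take $W_l=\sum_{j=l}^{N-1}\tau_j|Cy_j|_1+2\psi_0(y_N)$. The last pair is inactive. At any other active pair, (5) applied to the next pair gives (4). It remains to estimate $W_0$.

All steps are $O(\delta^{3/4})$, so we may expand the commuting logarithms $\log(I+\tau_jA)$. Let $Y(t)=y_l$ on $[t_l,t_{l+1})$, and write $h=h_q$. We obtain $|y_N|=O(\delta^2)$ and

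$$CY(t)=h(t)-(t-t_l)h'(t)-\tfrac12h''(t)\int_0^{t_l}\tau_\delta\,ds+O(\delta^2e^{-3\alpha t/4}).$$

In particular, $|CY-h|\le K\delta e^{-7\alpha t/8}$.

An entry of $h$ that vanishes identically also vanishes in $CY$. Thus, for almost every $t$, we have $|CY|_1=\sigma^TCY$ once $\delta$ is small. Dominated convergence shows that this replacement changes $\int|CY|_1$ by $o(\delta)$.

The function $(t-t_l)-\tau_\delta/2$ has mean zero on each cell, and $\sigma^Th'$ is piecewise continuous. Using dominated convergence again, followed by Fubini's theorem,

$$W_0=\gamma-\frac\delta2\int_0^\infty r(t)\Big(\sigma^Th'(t)+\int_t^\infty\sigma^Th''\,ds\Big)dt+o(\delta).$$

The claim follows from (2). $\square$

*Proof of Theorem 1.* For the upper bound, choose $\psi_0$ with $\psi_0(B_q)\le\gamma$ for $q\notin\mathcal Q$. For $q\in\mathcal Q$ and $\varepsilon>0$, put

$$\rho=\sqrt{S_q}+\varepsilon e^{-\alpha t/8},\qquad\tilde L_q=\int_0^\infty\rho\,dt,\qquad r=\frac1{\tilde L_q\rho}.$$

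Choose consecutive cells on which $1/r$ has integral $\delta$, stopping once $T_\delta$ is reached. Since $r\le Ke^{\alpha t/8}$, these cells exist for small $\delta$ and satisfy the hypotheses of Proposition 4.

There are at most $\tilde L_q^2/\delta$ cells, and $\int rS_q\le1$. We obtain the bound $\gamma+\delta+o(\delta)$ with at most $2\sum_q\tilde L_q^2/\delta+O(1)$ vertices. Letting $\delta\to0$ and then $\varepsilon\to0$ proves the first claim. The second claim follows from Theorem 3(a).

For the third claim, let $\mu$ be the lower limit and take a sequence of solutions realizing it. There are $2|\mathcal Q|$ extremals, one from each $\pm B_q$. On each, choose finitely many disjoint arcs with $S_l>0$ such that $\sum_l|I_l|\sqrt{S_l}$ is close to $L_q$. Apply Proposition 3 to each extremal with $L_q>0$.

We claim that, for large $m$, each column has at most one contact in total. Otherwise, along a subsequence, columns with two contacts converge to a vector $v$. By property 3, the contacts converge to distinct pairs consisting of an extremal and a time. Denote their costates by $\lambda(t)$ and $\tilde\lambda(\tilde t)$. Then

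$$\lambda(t)^Tv=\tilde\lambda(\tilde t)^Tv=1\ge\psi(v),\qquad\ddot\lambda(t)^Tv\ne0 .$$

Now use the identity

$$\lambda(t)^Tv=\sum_p\int_0^\infty\sigma_p(t+s)\,C^pe^{As}v\,ds.\tag{8}$$

Its right side is at most $\psi(v)$, so equality holds. Each function $C^pe^{As}v$ that is not identically zero therefore has sign $\sigma_p(t+s)$ almost everywhere. By the same argument, it also has sign $\tilde\sigma_p(\tilde t+s)$.

For at least one such $p$, this sign pattern is nonconstant. Otherwise (8) would be locally constant in $t$, contrary to $\ddot\lambda(t)^Tv\ne0$. We have found a repeated sign pattern, and this contradiction proves the claim.

For each extremal, property 1 and Cauchy–Schwarz give

$$\Big(\sum_l|I_l|\sqrt{S_l}\Big)^2\le(\mu+\varepsilon+o(1))\,\frac{\sum_l\nu_l}m .$$

The total number of contacts is at most $m$. Summing over the extremals, letting $\varepsilon\to0$, and enlarging the families of arcs gives $\kappa\le\mu$. $\square$

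*Proof of Theorem 2.* Put $\bar L=\int_0^T\sqrt{\bar S}$. The function $\bar S$ is positive and piecewise constant on $[0,T)$.

Divide $[0,T]$ into $N_0$ cells, each with $\sqrt{\bar S}$-mass $\delta=\bar L/N_0$, and repeat their lengths $\hat\tau_l$ periodically. By Cayley–Hamilton, there are steps $\tau_l=\hat\tau_l+O(\delta^2)$ for which $I+\tau_lA$ is a positive multiple of $e^{\hat\tau_lA}$. Since $e^{TA}=-e^{-\beta T}I$, the points $\pm y_l$ lie on only $2N_0$ rays. Each ray contributes at most one vertex.

Proposition 4 applies with $r$ the periodic extension of $\bar S^{-1/2}$. It gives an excess of $\bar L^2/N_0+o(1/N_0)$ with $2N_0+O(1)$ vertices. This proves the upper bound.

For the lower bound, define $\mu$ as before. Choose disjoint arcs $I$ that nearly cover $(0,T)$. On both extremals, use their translates $I+lT$ for $0\le l<l_0$.

A sign pattern determines the time modulo $T$, and a shift by $T$ reverses the sign. The arcs thus fall into classes $(I,\pm)$ with disjoint sets of patterns. Each class has one arc for every $l$. The argument following (8) shows that, for large $m$, a column has contacts in only one class, and at most one on each arc.

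Let $m_{I,\pm}$ count the columns of each class. Adding property 1 for the two extremals gives

$$\sum_{I,\pm}\frac{m|I|^2}{m_{I,\pm}}\sum_{l<l_0}S_{I+lT}\le2(\mu+\varepsilon)+o(1).$$

Since $\sum m_{I,\pm}\le m$, Cauchy–Schwarz and passage to the limit give $4\bar L^2\le2\mu$. $\square$

*Proof of Theorem 3(b).* For the lower bound, move only the last switch, by $u$. The resulting cost is at least

$$\int_0^{s_N+u}|Cx_-|_1\,dt+\lambda(s_N)^Tx_-(s_N+u),$$

where $x_-$ is the trajectory that omits this switch. This expression is smooth near $u=0$, where it equals $\gamma$. By (1), its second derivative there is $-2S_I$, for an arc $I$ just before $s_N$. Condition (R3) forces $S_I>0$, and part (a) applies.

For the upper bound, fix a worst input $b$. We construct a storage norm with $\phi(b)\le\gamma+\varepsilon$ and $O(1/\varepsilon)$ vertices. This suffices, since one fixed storage norm handles all the inputs outside $\mathcal Q$.

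We use the following form of [9, Theorem 24.5]. If finite convex functions $\phi_l$ converge pointwise to $\psi$ and $y_l\to y$, then $\partial\phi_l(y_l)$ eventually lies in any given neighborhood of $\partial\psi(y)$. In particular, $H(\cdot,A_i)$ is upper semicontinuous.

**Step 1: Consequences of regularity.** By (R1), $\lambda(t)$ is the only point of $\mathcal R$ that maximizes $\ell^Tx(t)$. So $\psi$ is differentiable at $x(t)$, with gradient $\lambda(t)$. Differentiating $\psi(x(t))=\int_t^\infty|Cx|_1$ gives

$$H(x(t),A_i)=\lambda(t)^T(A_i-\bar A_j)x(t)\qquad\text{on }[s_j,s_{j+1}].\tag{9}$$

Every trajectory $y(\cdot)$ from $b$ satisfies $\int_0^t|Cy|_1+\psi(y(t))\le\gamma$. Suppose that it uses $\bar A_{j-1}$ throughout $[s_j,s_j+r/2]$, for a small $r>0$. Compactness and uniqueness then improve this to

$$\int_0^t|Cy|_1\,ds+\psi(y(t))\le\gamma-c(r)\qquad(t\ge s_j+r/2).\tag{10}$$

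Finally, $\max_iH(y,A_i)\ge0$ for every $y$. Indeed, an optimal trajectory from $y$ has the form $y+t\tilde A_ty+o(t)$, with $\tilde A_t$ in the convex hull of $\mathcal A$. Along it, $\psi$ equals $\psi(y)-t|Cy|_1+o(t)$. The inequality follows by convexity.

**Step 2: Coordinates near a switch.** Write $A_-=\bar A_{j-1}$ and $A_+=\bar A_j$. For $\theta'\in\mathbb R^{j-1}$ and a vector $\ell$, define

$$y(u,a)=e^{aA_+}x_{\theta'}(s_j+u),\qquad\Xi(u,a)=\ell^Ty(u,a)+J_{(\theta',u)}(s_j+u+a)-\gamma-\varepsilon .$$

By (R1), $\Xi$ is smooth for small $\theta'$, $u$ and $a$. Its derivatives are uniformly bounded for bounded $\ell$, and $\partial_a\Xi=\ell^TA_+y+|Cy|_1$.

The function $\ell^TA_-y+|Cy|_1-\partial_u\Xi$ vanishes at $a=0$. Its derivative in $a$ at that point is

$$\ell^T(A_-A_+-A_+A_-)y+\sigma(s_j)^TC(A_+-A_-)y .$$

At $(\ell,y)=(\lambda(s_j),x(s_j))$, this is the negative derivative in (R2).

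We can therefore fix $\bar r>0$, small relative to the gaps between the $s_j$, with the following property. For $|\theta'|,|u|\le\bar r$ and $0\le a\le3\bar r$, the smoothness above holds and

$$\ell^TA_-y+|Cy|_1\le\partial_u\Xi-ca\tag{11}$$

whenever $\ell$ is a subgradient at $y(u,a)$ of a norm sufficiently close to $\psi$.

**Step 3: Tracks.** Choose radii $r_N,r_{N-1},\dots,r_1$ in this order, each small relative to $\bar r$ and to those already chosen. A *track* of length $j$ is a trajectory $x_\theta$ with $|\theta_l|\le r_l$, restricted to

$$s_j+\theta_j\le t\le s_{j+1}+r_{j+1}.$$

For $j=0$ it starts at zero, and for $j=N$ it has no upper limit. On a track, we call every mode *remote* except:

- the current mode $\bar A_j$;
- the next mode $\bar A_{j+1}$, when $t\ge s_{j+1}-r_{j+1}$;
- the previous mode $\bar A_{j-1}$, when $t\le s_j+\bar r$.

The radii can be chosen so that $H(\cdot,A_i)<0$ on the closure of the set of directions $x_\theta(t)/|x_\theta(t)|$ at which $A_i$ is remote. For the extremal itself, this follows from (9), (R2) and (R4). The margin on its $j$th piece depends only on $\bar r$ and $r_{j+1}$.

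Between $s_j$ and $s_{j+1}$, a track of length $j$ differs from $x(t)$ by at most $K|\theta||x(t)|$. For $j=N$ this uses (R4). At its remaining times, the track is within $O(r_j)$ of $x(s_j)$ or within $O(r_{j+1})$ of $x(s_{j+1})$. Upper semicontinuity now gives the assertion.

On a track of length $N$, all modes except $\bar A_N$ are remote after $s_N+\bar r$. Step 1 then gives $H(x_\theta,\bar A_N)\ge0$. Integrating yields

$$\psi(x_\theta(t))\le J_\theta(\infty)-J_\theta(t)\qquad(t\ge s_N+\bar r).\tag{12}$$

**Step 4: The norm.** We next fix a small $\delta>0$ and then let $\varepsilon\to0$. The constants $K$ and $c$ below depend on neither. Take $\psi_0$ from Proposition 1(b). On a track of length $j$, set

$$\varrho=\varrho(\theta)=\sqrt{\varepsilon+|\theta|^2},\qquad D_\theta(t)=\delta^3\varrho^2\big(2j+1-e^{-\alpha t/2}\big),$$

$$W_\theta(t)=\gamma+\varepsilon-J_\theta(t)-D_\theta(t).$$

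Let $G_j\subset[-r_j,r_j]$ be the symmetric grid generated from $0$ by $g\mapsto g+\delta^3\sqrt{\varepsilon+g^2}$, with its last step shortened to end at $r_j$.

For each $j$ and each $\theta\in G_1\times\dots\times G_j$, sample the track with steps

$$\tau=\min\{1,\ \delta^4\varrho^2e^{\alpha t/2}\}.$$

Start at $s_j+\theta_j+\delta^2\varrho$, or at zero if $j=0$. Stop at the end of the track, or at $(2/\alpha)\log(1/\varepsilon)$ if $j=N$, shortening the last step. Let $\phi$ be the refinement of $\psi_0$ by all the sampled pairs $(x_\theta(t),W_\theta(t))$. Then $\phi(b)\le\gamma+\varepsilon$.

Each track contributes $O_\delta(\varrho^{-2}+\log(1/\varepsilon))$ pairs. At most $O_\delta((p+1)^N)$ tracks have $|\theta|\le2^p\sqrt\varepsilon$. The number of vertices is therefore

$$O_\delta\Big(\varepsilon^{-1}\sum_{p\ge0}(p+1)^N4^{-p}+\log^{N+1}(1/\varepsilon)\Big)=O_\delta(1/\varepsilon).$$

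For $t\le s_N+\bar r$, the quantity $\psi(x_\theta(t))$ is bounded away from zero, so $W_\theta\ge(1-K\delta^3)\psi(x_\theta)$. For later times, (12) and (R3) give $W_\theta\ge\psi(x_\theta)+c\varrho^2$. Thus all weights are positive, and

$$(1-K\delta^3)\psi\le\phi\le(1+\delta)\psi.\tag{13}$$

By (10), for small $\delta$ a pair is inactive if some $\theta_l\ge r_l/2$, or if $t\ge s_{j+1}+r_{j+1}/2$. The last pair of a track of length $N$ is also inactive, since there $\psi_0(x_\theta)=O(\varepsilon^2)$ and $W_\theta\ge c\varepsilon$. Hence every active pair has a successor on its track.

**Step 5: Dissipation.** Let $(v,W)$ be active and let $\ell\in\partial\phi(v)$. We verify (4) for each kind of mode.

*Remote modes.* For small $\delta$, (4) follows from Step 3, (13), and the convergence of subdifferentials.

*The current mode.* Apply (5) to the next pair on the track. Since $|v|\le Ke^{-\alpha t}$, we obtain

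$$\ell^T\bar A_jv+|Cv|_1\le K\tau e^{-\alpha t}-c\delta^3\varrho^2e^{-\alpha t/2}\le(K\delta-c)\delta^3\varrho^2e^{-\alpha t/2}<0 .$$

For the other two cases, use the coordinates of Step 2 at the switch concerned. Linear interpolation of (5) between consecutive sampling times gives

$$\Xi(u,0)\le-D_{\theta'}+K\delta^8\varrho(\theta')^4\qquad(|u|\le r_j),\tag{14}$$

$$\Xi(g,a)\le-D_{(\theta',g)}+K\delta^8\varrho(\theta',g)^4\qquad\big(g\in G_j,\ \delta^2\varrho(\theta',g)\le a\le2\bar r\big).\tag{15}$$

Each $D$ is evaluated at the corresponding time. At the active pair itself, $\Xi=-D$.

*The next mode.* Here $v=y(u,0)$ lies on the track $\theta'$. With $\varrho=\varrho(\theta',u)$, we have $\Xi(u,0)\ge-(2j-1)\delta^3\varrho^2$.

The neighbors of $u$ in $G_j$ are at most $\delta^3\varrho$ apart. Apply (15) to both with $a=2\delta^2\varrho$, and interpolate. This gives

$$\Xi(u,a)\le-2j\delta^3\varrho^2+K\delta^6\varrho^2 .$$

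Taylor's formula yields $a\,\partial_a\Xi(u,0)\le-\delta^3\varrho^2+K\delta^4\varrho^2<0$. This is (4) for $A_+$.

*The previous mode.* Here $v=y(g,a)$ and $\varrho=\varrho(\theta',g)$, with $g<r_j/2$ and $\delta^2\varrho\le a\le\bar r+r_j$. Comparing $\Xi(g,a)\ge-K\delta^3\varrho^2$ with (14) at $u=g$ gives

$$\partial_a\Xi(g,a)\ge-K(\delta\varrho+a).$$

Choose $g'\in G_j$ with $\Delta=g'-g\in[\delta^3\varrho,3\delta^3\varrho]$. Since $\varrho(\theta',g')\le\varrho+\Delta$, inequality (15) applies at $(g',a+\delta^2\Delta)$. Between these two points, $D$ changes by at most $K\delta^3\varrho\Delta$. Taylor's formula therefore gives, at $(g,a)$,

$$\partial_u\Xi+\delta^2\partial_a\Xi\le K\delta^3\varrho .$$

Combining the last two displays, $\partial_u\Xi\le K(\delta^3\varrho+\delta^2a)\le K\delta a$. By (11),

$$\ell^TA_-v+|Cv|_1\le(K\delta-c)a<0 .$$

Thus $\phi$ is a storage norm, and Proposition 1(a) completes the proof. $\square$

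## 4. Comparison with Other Approaches

The use of Euler's method to bound continuous-time peak-to-peak gains is due to Blanchini and Sznaier [5]; see also [4, 6]. For a linear system, uniform steps of order $\varepsilon$, continued until the state is of order $\varepsilon$, use about $\varepsilon^{-1}\log(1/\varepsilon)$ points. Proposition 4 builds on this idea. Theorem 1 removes the logarithm and, when sign patterns do not repeat, shows that no polyhedron has a better leading constant than suitably spaced Euler points.

For switched systems, Guglielmi, Laglia and Protasov [7] bound the error in the Lyapunov exponent linearly in the discretization step. That estimate does not control the number of vertices. In discrete time, a dominant product leads to finite termination of the invariant polytope algorithm [10]. Theorem 3(b) is a result in a similar spirit for continuous-time gains, where finite termination is impossible under its hypotheses.

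Lower bounds on polyhedral complexity are classically obtained from eigenvalue locations [11]. These concern the existence of a certificate. Ours concern its accuracy, and they apply to systems with real spectrum as well.

Two analogies informed the proofs. The matrices $M_i$ can be read as generators of Markov chains. The rate $1/m$ then echoes the theorem of Aldous and Shepp [12] that the absorption time of a chain with $m$ transient states has squared coefficient of variation at least $1/m$. Placing vertices by equidistributing a local error is familiar from polygonal approximation [13]. Without invariance, the planar error in that setting is of order $m^{-2}$.

## 5. Examples

### 5.1 Integral Action

An integrator under the controller $2+1/s$ has the disturbance response $s/(s+1)^2$. Here $h(t)=(1-t)e^{-t}$ and $\gamma=2/e$. The only zero is at $t=1$, with slope $-1/e$. Theorem 1 gives $\kappa=2/e$, so

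$$\gamma_m=\frac2e\Big(1+\frac{1+o(1)}m\Big).$$

To first order, one percent accuracy takes one hundred vertices, although the system has only two states and real poles. In contrast, the nominal DC motor of [1] has a positive impulse response and $\kappa=0$. This is consistent with the accuracy observed there with four half-spaces.

### 5.2 Damped Oscillator

Let $h(t)=e^{-\beta t}\sin\omega t$. The slope at the $l$th zero has magnitude $\omega e^{-l\pi\beta/\omega}$. Hence $\bar S=\omega/\big(4\sinh^2(\pi\beta/2\omega)\big)$ on $(0,T)$, and Theorem 2 gives

$$\gamma_m=\frac{\omega}{\beta^2+\omega^2}\coth\frac{\pi\beta}{2\omega}+\frac{\pi^2+o(1)}{2\omega\,m\,\sinh^2(\pi\beta/2\omega)} .$$

For light damping, the coefficient of $1/m$ in the relative error is approximately $\pi\omega/\beta$.

### 5.3 Nonlinear Cascade

Regular extremals occur in every dimension $n\ge3$. Fix $0<s_1<\dots<s_{n-2}$, and write

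$$g(t)=e^{-t}\prod_{j=1}^{n-2}(e^{-t}-e^{-s_j})=\sum_{l=1}^{n-1}c_le^{-lt}.$$

All the $c_l$ are nonzero. For $|f'|\le1$ and $\Gamma>\sum_l|c_l|$, consider

$$\dot x_l=-lx_l+w\quad(l<n),\qquad\dot x_n=-nx_n+f\Big(\sum_{l<n}c_lx_l\Big),\qquad z=\Gamma x_1+x_n .$$

The relaxation has two modes, given by the slopes $u=\pm1$. It is exponentially stable because it is triangular. Comparing the outputs of the two modes shows that $\psi$ is positive definite.

Along every unforced trajectory of the inclusion from $B$, the output is positive and the cost is $\Gamma+\frac1n\int_0^\infty ug\,dt$. The unique maximizer is $u=\operatorname{sgn}g$, and the switching function is $\pm2g/n$. Since the zeros of $g$ are simple, (R1)–(R3) hold.

The slowest mode $e^{-t}$ is excited, which gives the first part of (R4). Near the limiting direction, the same computation shows that $\psi$ is linear and that the other slope is strictly worse. This gives the second part. By Theorem 3, $\gamma_m-\gamma$ has exact order $1/m$ for every $n\ge3$.

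## 6. Conclusions

We have quantified the conservatism caused by fixing the complexity of a polyhedral gain bound. For linear systems it is $O(1/m)$ in every dimension. The zero crossings of the impulse response give the exact leading constant when sign patterns do not repeat, and also for planar single-input single-output oscillators. The order $1/m$ is exact for inclusions with regular bang-bang worst cases as well. The results concern the global optimum of (3), so they provide a benchmark for the local search of [1].

We have not determined the constant for general repeating sign patterns, or the exact order when $\kappa=0$. Theorem 3(b) does not cover singular arcs or infinitely many switches. Its upper bound is relative to the gain of the relaxation, which may exceed the incremental gain of a particular nonlinear system.
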